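# Asymptotics of the Minimal Ruin Probability under the Sparre Andersen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest probability of ruin before time $T$ that an insurer with surplus $x$ can achieve by dynamic proportional reinsurance when claims arrive according to a renewal process. Under a Cramér condition, we prove a Cramér–Lundberg approximation for $T=\infty$ and then determine the effect of a finite horizon as $x\to\infty$. Segerdahl's normal approximation holds for every strategy that is asymptotically optimal for the infinite horizon, but in general it fails for the minimal ruin probability. Its replacement depends on an explicit number $\rho\in[0,1]$. If $\rho>0$, the normal distribution function $\Phi$ is replaced by $\Phi^{1/\rho}$. Values $0<\rho<1$ occur for renewal arrivals but not for Poisson arrivals. If $\rho=0$, the horizon reduces the ruin probability by a stretched exponential factor, and the transition to the infinite horizon follows a Gumbel law. The upper bounds come from constructed strategies and the lower bounds from a duality argument.

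**Keywords:** Sparre Andersen model, optimal reinsurance, finite-time ruin probability, Cramér–Lundberg approximation, Segerdahl approximation.

**2020 Mathematics Subject Classification:** 91G05, 93E20, 60F10, 60K05.

## 1 Introduction

We consider an insurance company that adjusts its proportional reinsurance continuously in order to avoid ruin before time $T$, and we ask how small the ruin probability can be made. Without reinsurance, two classical theorems describe this probability for light-tailed claims and a large surplus $x$. The Cramér–Lundberg approximation gives the order $Ce^{-Rx}$ of the ultimate ruin probability. Segerdahl's approximation [19] states that a finite horizon multiplies it by a normal distribution function. See von Bahr [22] for renewal arrivals and Asmussen and Albrecher [2] for a general account.

For Poisson arrivals, the first theorem has been carried over to optimal control. Schmidli [17] solved the infinite-horizon reinsurance problem. Lundberg bounds and Cramér–Lundberg approximations under optimal investment or reinsurance were obtained by Gaier, Grandits and Schachermayer [10], Hipp and Schmidli [13] and Schmidli [18]. Klinge and Schmeck [14] recently treated optimal prevention. For renewal arrivals, Centeno [6] studied the adjustment coefficient of a constant retention. For a finite horizon, Dickson and Waters [8] computed optimal strategies numerically, and Romera and Runggaldier [16] minimized a Lundberg-type bound. We know of no counterpart of Segerdahl's theorem for a minimal ruin probability, even for Poisson arrivals.

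Our starting point is the paper of Tian and Bai [21]. Following Bai, Ma and Xing [3], they add the time $w$ elapsed since the last claim to the state, and they characterize the finite-horizon value function as a constrained viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation. This leaves open how large the minimal ruin probability $\psi(x,w,T)$ is, and how a good strategy uses the elapsed time and the deadline. We answer both questions for large $x$.

An eigenvalue problem in $w$ determines an exponent $R$, a function $h$ and a retention $q^*(w)$. Theorem 4.1 shows that the minimal ultimate ruin probability satisfies
$$\psi(x,w)\sim Ch(w)e^{-Rx}.$$
The same data determine a speed $v$, a variance $\sigma^2$ and a number $\rho\in[0,1]$. Roughly, $\rho$ is the share of the variance that cannot be removed by changes of retention which cost nothing to first order. Put $y=(vT-x)/(\sigma\sqrt T)$. Every strategy that is asymptotically optimal for the infinite horizon leads to ruin by time $T$ with probability $(\Phi(y)+o(1))\psi(x,w)$ (Theorem 4.4). Our main results show what can be gained by using the deadline.

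If $\rho>0$, then (Theorem 5.1)
$$\frac{\psi(x,w,T)}{\psi(x,w)}=\Phi(y)^{1/\rho}+o(1)\qquad\text{uniformly in }T. \tag{1.1}$$
Weibull waiting times with shape parameter larger than one give $0<\rho<1$.

If $\rho=0$, then $vT$ is the safe level, at which full reinsurance guarantees survival. As $x\to\infty$ and $vT-x\to\infty$ (Theorem 6.1),
$$\frac{\psi(x,w,T)}{\psi(x,w)}=e^{-(1+o(1))R\Gamma+o(1)},\qquad \Gamma=\mathbb E\big(x+\Gamma-vT+\sigma\sqrt T\,\mathcal N\big)^+, \tag{1.2}$$
where $\mathcal N$ is standard normal. Surplus left at time $T$ is of no use to the insurer. In effect, the insurer sells a call option on that surplus and adds the price $\Gamma$ to its capital. For fixed $y>0$ this price is of order $\sqrt T$. The case $\rho=0$ includes the Poisson model whenever the best constant retention is less than one.

The main difficulty is the lower bound over all strategies. The problem is not convex, and a strategy may stake a large amount on an unlikely event. Formula (1.2) shows that this can pay. We handle both cases with one inequality, Proposition 4.3, which bounds $\psi$ from below by a relative entropy and the price of a call option. No regularity of the value function is needed.

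Several ideas come from earlier work. Exponential changes of measure for controlled risk processes are used in [10, 13, 18]. The duality between exponential utility and entropy is that of Delbaen et al. [7]. The power $1/\rho$ is an instance of the distortion found in incomplete diffusion markets by Zariphopoulou [23], Henderson [12] and Tehranchi [20]. Browne [5] interpreted probability criteria with a deadline through options, and Hata, Nagai and Sheu [11] obtained logarithmic asymptotics for a related downside probability. Absorbing hedging errors by a change of variance follows El Karoui, Jeanblanc-Picqué and Shreve [9].

Section 2 gives the model and the assumptions. Section 3 defines $v,\sigma,\rho$ and collects basic estimates. Section 4 proves the Cramér–Lundberg approximation and reduces the finite-horizon problem to two inequalities. Sections 5 and 6 prove (1.1) and (1.2).

## 2 Model and Assumption

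Claims of i.i.d. sizes $U_j>0$ with distribution $G$ occur at times $t_j=T_1+\dots+T_j$, with $t_0=0$. The sizes are independent of the times. The *age* $W_t$ starts at $w\ge0$, grows at unit rate and is reset to $0$ at each claim. Claims arrive with intensity $\lambda(W_{t-})$. Thus the $T_j$ are independent, and for $j\ge2$ they have survival function $\bar F(s)=\exp\{-\int_0^s\lambda\}$. We call $(t_{j-1},t_j]$ the $j$th *cycle*. We work on the canonical space with its natural filtration $(\mathscr F_t)$, and put $\mathscr H_j=\sigma(T_i,U_i:i\le j)$.

Let $p>0$ be the premium rate and $\eta>0$ the reinsurer's loading, and write
$$b=(1+\eta)p,\qquad c=\eta p .$$
A *strategy* is a predictable process $\pi$ with values in $[0,1]$. Its surplus, which we do not stop at ruin, is
$$X_t=x+\int_0^t(b\pi_s-c)\,ds-\sum_{j\ge1:\,t_j\le t}\pi_{t_j}U_j .$$
Define
$$\psi^\pi(x,w,T)=\mathbb P(X_t<0\text{ for some }t\le T),\qquad \psi(x,w,T)=\inf_\pi\psi^\pi(x,w,T).$$
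We omit $T$ when $T=\infty$. The function $\psi$ is nonincreasing in $x$ and nondecreasing in $T$. It equals $1$ for $x<0$ and $0$ for $x\ge cT$.

The value function of [21] at time $s$ corresponds to $1-\psi(x,w,T-s)$. Strategies there are also required to have regular paths. This does not affect our finite-horizon results. Indeed, moving averages of $\pi$ are continuous strategies whose surplus converges to $X$ uniformly on $[0,T]$ in probability. Hence the restricted infimum lies between $\psi(x,w,T)$ and $\psi(x-\varepsilon,w,T)$ for every $\varepsilon>0$.

A *profile* is a Borel function $q:[0,\infty)\to[0,1]$. During cycle $j$, any strategy has the form $\pi_t=q_j(W_{t-})$ with an $\mathscr H_{j-1}$-measurable profile $q_j$; see [4, Appendix A2]. For a bounded Borel function $d$, put
$$\Pi_j(d)=b\int_{t_{j-1}}^{t_j}d(W_t)\,dt-d(W_{t_j-})U_j,\qquad B_j=bT_j+U_j .$$
We write $X(j)=X_{t_j}$, and likewise for other processes. Then
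$$X(j)-X(j-1)=\Pi_j(q_j)-cT_j,$$
and $|X_t-X(j-1)|\le B_j$ throughout cycle $j$.

**Assumption 2.1.** The function $\lambda$ is continuous and positive on $(0,\infty)$, integrable at $0$, and $\liminf_{s\to\infty}\lambda(s)>0$. The distribution $G$ is continuous, and $M(z)=\mathbb Ee^{zU_1}$ has abscissa of convergence $z_\infty\in(0,\infty]$.

Substituting $h(w)e^{-Rx}$ into the HJB equation and ignoring the boundary leads to the following Cramér condition.

**Assumption 2.2.** There are $R>0$ and a locally absolutely continuous function $h$ on $[0,\infty)$, with $h(0)=1$ and $0<\inf h\le\sup h<\infty$, such that
$$h'(s)+\min_{q\in[0,1]}\Big\{-R(bq-c)h(s)+\lambda(s)\big[M(Rq)-h(s)\big]\Big\}=0,\qquad s>0, \tag{2.1}$$
and the minimizer $q^*(s)$ satisfies $R\sup_s q^*(s)<z_\infty$.

By strict convexity, $q^*$ is unique and continuous on $(0,\infty)$. Where $0<q^*<1$, it solves $\lambda M'(Rq^*)=bh$. To check the assumption, put
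$$\Lambda(\theta)=\inf_q\mathbb E\exp\{-\theta(\Pi_2(q)-cT_2)\}.$$

**Proposition 2.3.** *Let Assumption 2.1 hold, and suppose that*
$$\int_0^\infty\big(b-\lambda(s)\mathbb EU_1\big)^+\bar F(s)\,ds>c\,\mathbb ET_2 . \tag{2.2}$$
*(This follows from the usual net profit condition $p\mathbb ET_2>\mathbb EU_1$.) Then Assumption 2.2 holds in each of the following cases:*

1. *$\Lambda(\theta)\ge1$ for some $\theta\in(0,z_\infty)$;*
2. *$z_\infty=\infty$;*
3. *$\lambda$ is constant and $M(z)\to\infty$ as $z\uparrow z_\infty$.*

**Proof.** (1) Fix $\theta\in(0,z_\infty)$. Solve (2.1), with $\theta$ in place of $R$, backwards from $h(n)=1$. The equation gives $h'<0$ when $h=0$. Taking $q=1$ shows that $h'>0$ when $h=M(\theta)$. So the solution stays in $[0,M(\theta)]$. Letting $n\to\infty$, the Arzelà–Ascoli theorem gives a bounded solution $h_\theta\ge0$ on $[0,\infty)$.

For a profile $q$, let $E(s)=\exp\{-\int_w^s[\theta(bq-c)+\lambda]\}$. Then $(Eh_\theta)'\ge-E\lambda M(\theta q)$ a.e., with equality exactly where $q$ is the minimizer. If $\int_w^\infty E\lambda M(\theta q)<\infty$, then $\liminf_{s\to\infty}E(s)=0$. Integrating, we obtain
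$$h_\theta(w)=\min_q\int_w^\infty E\lambda M(\theta q)\,ds=\min_q\mathbb E\big[e^{-\theta(\Pi_1(q)-cT_1)}\mid W_0=w\big]. \tag{2.3}$$
In particular $h_\theta(0)=\Lambda(\theta)$. Also $h_\theta(w)\ge\exp\{-\theta p\,\mathbb E[T_1\mid W_0=w]\}$, which is bounded away from $0$.

The expectation in (2.3) is jointly convex in $(\theta,\theta q)$, so $\Lambda$ is convex and hence continuous on $(0,z_\infty)$. By (2.2), the profile $\mathbf 1_{\{b>\lambda\mathbb EU_1\}}$ has positive mean gain per cycle, so $\Lambda(\theta)<1$ for small $\theta$. Choose $R$ with $\Lambda(R)=1$ and take $h=h_R$.

(2) Let $\mathbb P'$ be the law of a cycle in which $\lambda$ is replaced by $\max(\lambda,b/\mathbb EU_1)$ on $[\varepsilon,\infty)$. Its relative entropy $H'$ with respect to the original law is finite, and $\mathbb E'\Pi_2(q)\le b\varepsilon$ for all $q$. By Jensen's inequality,
$$\log\Lambda(\theta)\ge\theta(c\,\mathbb E'T_2-b\varepsilon)-H'.$$
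Since $\mathbb E'T_2$ is bounded below as $\varepsilon\downarrow0$, we get $\Lambda(\theta)\to\infty$, and (1) applies.

(3) Take $h\equiv1$. The function $\lambda(M(z)-1)-bz$ has its minimum in $(0,z_\infty)$. Hence $c\theta+\min_{0\le z\le\theta}\{\lambda(M(z)-1)-bz\}$ is continuous in $\theta$ and tends to $\infty$. It is negative for small $\theta$ by (2.2). Let $R$ be a positive zero. ∎

The proof of (2.3) also applies to any pair $(R,h)$ as in Assumption 2.2, and the minimum is attained only at $q^*$. Thus $h\equiv1$ in the Poisson case. If $q^*$ is not constant, the adjustment coefficient of any constant retention is smaller than $R$.

Assumptions 2.1 and 2.2 are in force from now on. The letter $K$ denotes positive constants that may change from line to line. They may depend on parameters that are held fixed, but never on $x$, $T$ or the strategy.

## 3 Basic Properties of the Model

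Let $X^*$ be the surplus under the strategy $q^*(W_{t-})$. For any strategy, put $D=X-X^*$. Let $\mathbb Q$, with expectation $\mathbb E^*$, be the law under which the claim intensity and the claim distribution at age $s$ are
$$\lambda^*(s)=\frac{\lambda(s)M(Rq^*(s))}{h(s)},\qquad G_s(dz)=\frac{e^{Rq^*(s)z}\,G(dz)}{M(Rq^*(s))}.$$
The cycles remain independent, and they are identically distributed from the second on. Put $\bar F^*(s)=\exp\{-\int_0^s\lambda^*\}$. Since $\liminf\lambda^*>0$ and $R\sup q^*<z_\infty$, there is $\delta>0$ such that
$$\mathbb E^*e^{\delta B_j}\le K\qquad\text{for all }j\text{ and }w. \tag{3.1}$$

Equation (2.1) reads $h'/h=R(bq^*-c)+\lambda-\lambda^*$. Therefore the likelihood ratio $d\mathbb Q/d\mathbb P$ on $\mathscr F_t$ equals $e^{-R(X_t^*-x)}h(W_t)/h(w)$. For a stopping time $\tau$ and an $\mathscr F_\tau$-measurable $Y\ge0$, it follows that
$$\mathbb E[Y;\tau<\infty]=h(w)e^{-Rx}\,\mathbb E^*\Big[e^{-RD_\tau}\,\frac{Ye^{RX_\tau}}{h(W_\tau)};\ \tau<\infty\Big]. \tag{3.2}$$
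The same measure $\mathbb Q$ serves for all strategies.

Write $\langle f,g\rangle_s=\int fg\,dG_s$ and $\mu_i(s)=\int z^i\,G_s(dz)$. The marginal profit from retention under $\mathbb Q$ is
$$m(s)=b-\lambda^*(s)\mu_1(s).$$
The first-order condition in (2.1) is
$$m(s)\,(q-q^*(s))\le0\qquad\text{for all }q\in[0,1]. \tag{3.3}$$
So $q^*=1$ where $m>0$, $q^*=0$ where $m<0$, and $q^*m=m^+$. We have $\mathbb E^*\Pi_2(d)=\int d(s)m(s)\bar F^*(s)\,ds$, and similarly for the first cycle. By (3.3), *$D(j)$ is a $\mathbb Q$-supermartingale for every strategy.*

Define
$$\bar t=\mathbb E^*T_2,\qquad \bar m=\frac1{\bar t}\int_0^\infty m^+\bar F^*\,ds,\qquad v=c-\bar m,\qquad \zeta_j=\Pi_j(q^*)-\bar mT_j,$$
$$\sigma_0^2=\mathbb E^*\zeta_2^2,\qquad \sigma^2=\sigma_0^2/\bar t .$$
Then $\mathbb E^*\zeta_j=0$ for $j\ge2$, and
$$X^*(n)=x+\sum_{j\le n}\zeta_j-vt_n. \tag{3.4}$$
By the likelihood ratio formula, $\mathbb E^*e^{R(X^*(2)-X^*(1))}=1$. This excludes $q^*\equiv0$. Since $G$ is continuous, the step $X^*(2)-X^*(1)$ is non-lattice and $\sigma>0$. Jensen's inequality then gives $v>0$.

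**Definition 3.1.** Let $\mathcal K$ be the cone of bounded Borel functions $d$ such that $d=0$ on $\{m\ne0\}$, $d\ge0$ on $\{q^*=0\}$ and $d\le0$ on $\{q^*=1\}$. Set
$$\rho=\sigma_0^{-2}\min_{d\in\mathcal K}\mathbb E^*\big(\zeta_2+\Pi_2(d)\big)^2\in[0,1].$$

The minimum is explicit. For a function $\varphi(s,z)$ of age and claim size, consider the compensated integral
$$I(\varphi)=\varphi(T_2,U_2)-\int_0^{T_2}\lambda^*(s)\langle\varphi,1\rangle_s\,ds .$$
For square-integrable integrands, it has mean zero and satisfies the isometry
$$\mathbb E^*[I(\varphi)I(\tilde\varphi)]=\int_0^\infty\bar F^*\lambda^*\langle\varphi,\tilde\varphi\rangle_s\,ds.$$
The function
$$\chi(s)=\frac1{\bar F^*(s)}\int_s^\infty(m^+-\bar m)\bar F^*\,dr$$
is bounded, vanishes at $0$, and satisfies $\chi'=\lambda^*\chi-(m^+-\bar m)$. Substitution gives
$$\zeta_2=-I\big(q^*(s)z+\chi(s)\big),\qquad \Pi_2(d)=-I\big(d(s)z\big)\quad(d\in\mathcal K).$$
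So we may minimize separately at each age. Let $\mathcal K_s\subset\mathbb R$ be the cone of values allowed at age $s$. The minimizer $d^*(s)$ is the point of $\mathcal K_s$ nearest to $-q^*(s)-\chi(s)\mu_1(s)/\mu_2(s)$, and it is bounded. With $\varphi^*(s,z)=(q^*+d^*)(s)z+\chi(s)$, we have
$$\rho\sigma_0^2=\int_0^\infty\bar F^*\lambda^*\langle\varphi^*,\varphi^*\rangle_s\,ds,\qquad d^*(s)\langle\varphi^*,z\rangle_s=0,\qquad d\,\langle\varphi^*,z\rangle_s\ge0\ \ (d\in\mathcal K_s). \tag{3.5}$$

**Proposition 3.2.**

1. *$\rho=0$ if and only if $v=c$.*
2. *If $\lambda$ is constant, then $\rho\in\{0,1\}$, and $\rho=0$ whenever $q^*<1$.*
3. *If $\lambda(0+)=0$ and $\lambda(s)\to\infty$ as $s\to\infty$, then $0<\rho<1$.*

**Proof.** (1) If $v=c$, then $m\le0$. Hence $-q^*\in\mathcal K$ and $\zeta_2=\Pi_2(q^*)$, so $\rho=0$. Conversely, $\rho=0$ forces $\chi=0$ and $d^*=-q^*$ a.e. Then $m^+=\bar m$ a.e. If $\bar m>0$, this gives $q^*=1$ and $d^*=0$ a.e., a contradiction.

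(2) Here $q^*$ and $m$ are constant. If $m>0$, then $q^*=1$, $\mathcal K=\{0\}$ and $\rho=1$. Otherwise (1) applies.

(3) We have $m>0$ near $0$, so $\bar m>0$ and $\rho>0$. For large $s$ we have $m<0$. Thus $s_0=\sup\{s:q^*(s)>0\}$ is finite and positive, $q^*(s_0)=0$ and $\chi(s_0)<0$. By continuity, there is a nonempty open set near $s_0$ on which $0<q^*<1$ and $d^*>0$. By (3.5), $(1-\rho)\sigma_0^2=\mathbb E^*\Pi_2(d^*)^2>0$. ∎

The lower bounds use small perturbations of $\mathbb Q$. Fix $\varepsilon_0\in(0,1/2]$ with $\varepsilon_0\mathbb E^*B_2\le v\bar t/2$.

**Definition 3.3.** A *dual measure* is a probability measure $\tilde{\mathbb Q}=\mathcal L\cdot\mathbb Q$ with the following two properties.

(a) $\mathcal L$ is a finite product $\prod_{j\ge2}(1+\Theta_j)$, where $\Theta_j$ is $\mathscr H_j$-measurable, $|\Theta_j|\le\varepsilon_0$ and $\mathbb E^*[\Theta_j\mid\mathscr H_{j-1}]=0$.

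(b) $D(j)$ is a $\tilde{\mathbb Q}$-supermartingale for every strategy.

In particular, $\mathbb Q$ is a dual measure. For any dual measure and any strategy,
$$\tilde{\mathbb E}[e^{\delta B_j}\mid\mathscr H_{j-1}]\le K\ \ (j\ge1),\qquad \tilde{\mathbb E}[X(j)-X(j-1)\mid\mathscr H_{j-1}]\le-v\bar t/2\ \ (j\ge2). \tag{3.6}$$
Since $|D(j)-D(j-1)|\le B_j$, optional stopping applies to $D(j)$ at every integrable stopping index.

**Proposition 3.4.** *Let $x\ge a\ge0$, $\nu=\min\{j:X(j)<a\}$ and $O=a-X(\nu)$. Uniformly in $x,a,w$, the strategy and the dual measure,*
$$\tilde{\mathbb E}\nu\le K(1+x),\qquad \tilde{\mathbb E}e^{\delta O}\le K,\qquad \tilde{\mathbb Q}\Big(\inf_{t\le t_\nu}X_t\le0\Big)\le Ke^{-\delta a}.$$

**Proof.** Let $J_n=\tilde{\mathbb E}\sum_{0\le j<\nu\wedge n}e^{-\delta(X(j)-a)/2}$. On $\{\nu=j+1\}$ we have $O\le B_{j+1}-(X(j)-a)$, so $\tilde{\mathbb E}[e^{\delta O};\nu\le n]\le KJ_n$. By (3.6) and Jensen's inequality, for $j\ge1$,
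$$\tilde{\mathbb E}\big[e^{-\delta X(j+1)/2}\mid\mathscr H_j\big]\ge(1+\delta v\bar t/4)\,e^{-\delta X(j)/2}.$$
Summing up to $\nu\wedge n$ and applying the Cauchy–Schwarz inequality, we get
$$\frac{\delta v\bar t}4(J_n-1)\le\tilde{\mathbb E}e^{-\delta(X(\nu\wedge n)-a)/2}\le1+(KJ_n)^{1/2}.$$
Hence $\sup_nJ_n\le K$. It follows that $\tilde{\mathbb E}X(\nu\wedge n)\ge-K$, and the drift bound in (3.6) gives the first claim. The second follows by letting $n\to\infty$. The probability in the third is at most
$$\sum_j\tilde{\mathbb Q}\big(j<\nu,\ B_{j+1}\ge X(j)\big)\le Ke^{-\delta a}\sup_nJ_n. \qquad ∎$$

**Proposition 3.5.**

1. *$K^{-1}e^{-Rx}\le\psi(x,w)\le\psi^{q^*}(x,w)\le Ke^{-Rx}$ for all $x,w\ge0$.*
2. *$\psi(x,0,T)\to\psi(x,0)$ as $T\to\infty$, uniformly for bounded $x$.*

**Proof.** (1) For the upper bound, apply (3.2) at the ruin time of $X^*$. For the lower bound, take $a=0$ in Proposition 3.4. Since $\mathbb E^*D(\nu)\le0$, Jensen's inequality gives
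$$\psi^\pi(x,w)\ge h(w)e^{-Rx}\,\mathbb E^*e^{-R(D(\nu)+O)}\ge h(w)e^{-Rx}e^{-R\mathbb E^*O}.$$

(2) Fix $a$ and let $x\in[0,a]$. By Proposition 3.4 there is $k=k(a)$ such that $\mathbb Q(\min_{j\le k}X(j)<0)\ge1/2$ for every strategy. Since $\mathbb Q\ll\mathbb P$ on $\mathscr H_k$, the $\mathbb P$-probability of this event is also bounded below uniformly. Let $\iota$ be the first index with $X(\iota)\notin[0,a]$. Iteration shows that $\iota$ has a uniformly geometric tail, so $\mathbb P(t_\iota>T)\to0$ uniformly. Follow $\pi$ until $t_\iota$ and $q^*$ afterwards. This yields
$$\psi(x,0)\le\psi^\pi(x,0,T)+\mathbb P(t_\iota>T)+Ke^{-Ra}.$$
Take the infimum over $\pi$, let $T\to\infty$, and then let $a\to\infty$. ∎

The last estimate of this section replaces the random number of cycles by a deterministic one.

**Proposition 3.6.** *Fix $w$ and $T_0$. Let $\kappa=\min\{j:t_j>T-T_0\}$, $n=\lfloor T/\bar t\rfloor$, $S_n=\sum_{j=2}^{n+1}\zeta_j$ and $\mathcal R=\sum_{j\le\kappa}\zeta_j+B_\kappa-S_n$. For large $T$,*
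$$|\mathbb E^*\mathcal R|\le K,\qquad \mathbb E^*\big[\mathcal R^2;\ |\mathcal R|>T^{2/5}\big]\le e^{-T^{1/10}}.$$

**Proof.** The expected number of claims in an interval of length $l$ is at most $K(1+l)$. Hence $\mathbb E^*B_\kappa\le\mathbb E^*B_1+K\mathbb E^*[B_2(1+T_2)]$. Wald's identity now gives the first claim.

By (3.1) and the exponential Chebyshev inequality, the following hold outside an event of probability $Ke^{-T^{1/5}/K}$:

- $|\kappa-n-1|\le T^{3/5}$;
- $|S_i-S_n|\le T^{2/5}/3$ whenever $|i-n|\le T^{3/5}$;
- $B_j\le T^{2/5}/3$ for all $j\le2n$.

Together they give $|\mathcal R|\le T^{2/5}$. Since $\mathbb E^*\mathcal R^4$ grows at most polynomially in $T$, the Cauchy–Schwarz inequality gives the second claim. ∎

## 4 The Cramér–Lundberg Approximation

Put $u(x)=e^{Rx}\psi(x,0)$ and $u(x,T)=e^{Rx}\psi(x,0,T)$ for $x\in\mathbb R$. By Proposition 3.5,
$$-K-Rx^-\le\log u(x)\le K. \tag{4.1}$$

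**Theorem 4.1.** *There is $C\in(0,\infty)$ such that $\psi(x,w)\sim Ch(w)e^{-Rx}$ as $x\to\infty$, uniformly in $w\ge0$.*

**Proof.** For $\varepsilon>0$ and each integer $k$, choose a strategy whose ruin probability from $(k\varepsilon,0)$ is at most $(1+\varepsilon)\psi(k\varepsilon,0)$. The *$\varepsilon$-continuation* from a claim epoch with surplus $z$ is the strategy chosen for $k=\lfloor z/\varepsilon\rfloor$.

*Step 1. The function $u$ has a limit.* Let $w=0$ and $x\ge a$. Follow $q^*$ until the epoch $t_\nu$ of Proposition 3.4, and then use the $\varepsilon$-continuation. Apply (3.2) at the ruin time if ruin occurs by $t_\nu$, and at $t_\nu$ otherwise. Letting $\varepsilon\downarrow0$, we obtain
$$u(x)\le\mathbb E^*u\big((a-O)-\big)+Ke^{-\delta a}.$$

The walk $x-X^*(j)$ has non-lattice steps with finite positive mean. By the renewal theorem [1, Chapter VIII], its overshoot $O$ converges in law as $x\to\infty$. The limit has a density $g$ proportional to the tail of the ascending ladder height, so $g>0$ near $0$. The function $u$ is bounded and has at most countably many discontinuities. With $\overline u=\limsup_{x\to\infty}u(x)$, we conclude that
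$$\overline u\le\int_0^\infty u(a-s)g(s)\,ds+Ke^{-\delta a}.$$

Fix $r>0$ and put $\omega=\int_0^rg>0$. Monotonicity of $\psi$ gives $u(a-s)\le e^{Rr}u(a-r)$ for $s\le r$. Let $a\to\infty$ along a sequence on which $u(a-r)$ tends to $\underline u=\liminf_{x\to\infty} u(x)$. Then
$$\overline u\le\omega e^{Rr}\underline u+(1-\omega)\overline u.$$
So $\overline u\le e^{Rr}\underline u$ for every $r>0$. Thus $u$ has a limit $C$, which is positive and finite by (4.1).

*Step 2. General age.* Let $\pi^\varepsilon$ follow $q^*$ until the first claim and then use the $\varepsilon$-continuation. This rule depends measurably on $(x,w)$. By (3.2),
$$\frac{e^{Rx}\psi^{\pi^\varepsilon}(x,w)}{h(w)}\le K\mathbb Q(B_1\ge x)+(1+\varepsilon)e^{R\varepsilon}\,\mathbb E^*u\big(\varepsilon\lfloor X^*(1)/\varepsilon\rfloor\big). \tag{4.2}$$
The right side is bounded on $\mathbb R\times[0,\infty)$. By (3.1), it tends to $(1+\varepsilon)e^{R\varepsilon}C$ as $x\to\infty$, uniformly in $w$.

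Conversely, for any strategy, (3.2) and Jensen's inequality give
$$\frac{e^{Rx}\psi^{\pi}(x,w)}{h(w)}\ge\mathbb E^*\big[e^{-RD(1)}u(X(1))\big]\ge\exp\big\{\mathbb E^*\log u(X(1))\big\}.$$
Since $X(1)\ge x-B_1$, the right side tends to $C$ uniformly, by (3.1) and (4.1). ∎

The next two propositions separate the effect of the horizon from the behaviour near zero surplus. In the rest of the paper, $w$ is fixed and
$$\ell=(\log T)^8 .$$

**Proposition 4.2.** *Let $x,T\to\infty$ with $x>\ell$. For each $(x,T)$, take a strategy and a number $\alpha>0$, and let $\tau=\inf\{t:X_t<\ell\}$. If the variables $\alpha^{-1}e^{-RD_\tau}\mathbf 1_{\{\tau\le T\}}$ are bounded in $L^2(\mathbb Q)$, then*
$$\frac{\psi(x,w,T)}{\psi(x,w)}\le\mathbb E^*[e^{-RD_\tau};\ \tau\le T]+o(\alpha).$$

**Proof.** Follow the given strategy until $\tau$, and then use $\pi^\varepsilon$ from the state $(X_\tau,W_\tau)$. Ruin by time $T$ requires $\tau\le T$. Apply (3.2) with $Y=\psi^{\pi^\varepsilon}(X_\tau,W_\tau)\mathbf 1_{\{\tau\le T\}}$, and bound $Y$ by (4.2).

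On $\{X_\tau\ge\ell/2\}$, the bound (4.2) is $(1+\varepsilon)e^{R\varepsilon}C+o(1)$. The event $\{\tau\le T,\ X_\tau<\ell/2\}$ requires a claim larger than $\ell/2$ by time $T$. Its $\mathbb Q$-probability is at most $KTe^{-\delta\ell/2}\to0$, so it contributes $o(\alpha)$ by the Cauchy–Schwarz inequality. Use Theorem 4.1 and let $\varepsilon\downarrow0$. ∎

**Proposition 4.3.** *For each $\varepsilon\in(0,1)$ there are constants $T_0,k_0$ with the following property. Let $x\ge k_0$, $T>T_0$, $\kappa=\min\{j:t_j>T-T_0\}$ and*
$$\Xi=x-vT+\sum_{j\le\kappa}\zeta_j+B_\kappa+k_0 .$$
*Suppose that a dual measure and numbers $H,\Gamma\ge0$ satisfy*
$$\tilde{\mathbb E}\log\mathcal L\le H,\qquad \tilde{\mathbb E}(\Xi+\Gamma+H/R)^+\le\Gamma. \tag{4.3}$$
*Then*
$$\psi(x,w,T)\ge(1-\varepsilon)\,Ch(w)\,e^{-R(x+\Gamma)-H}.$$

**Proof.** Let $a,\nu,O$ be as in Proposition 3.4, and put $\Upsilon=\log(u(X(\nu),T_0)/C)$. Take $a\ge1/\varepsilon$ so large that $|\log(u/C)|\le\varepsilon/8$ on $[a/2,a]$. By Proposition 3.5, take $T_0$ so large that $u(\cdot,T_0)\ge e^{-\varepsilon/8}u$ on $[0,a]$. Then (4.1) gives
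$$|\Upsilon|\le\varepsilon/4+K(1+O)\mathbf 1_{\{O>a/2\}},$$
with $K$ independent of $a$. If $a$ was chosen large enough, Proposition 3.4 yields
$$\tilde{\mathbb E}|\Upsilon|\le\varepsilon/2 \tag{4.4}$$
for all $x\ge a$, all strategies and all dual measures. Put $k_1=\log(2/\varepsilon)$ and $k_0=a+vT_0+(1+k_1)/R$.

Fix a strategy. On $\{\nu<\kappa\}$, at least $T_0$ units of time remain after $t_\nu$. Condition on $\mathscr H_\nu$ and use (3.2). With $A=-RD(\nu)+\Upsilon-\log\mathcal L$, we get
$$\psi^\pi(x,w,T)\ge\mathbb E\big[\psi(X(\nu),0,T_0);\ \nu<\kappa\big]=Ch(w)e^{-Rx}\,\tilde{\mathbb E}[e^A;\ \nu<\kappa]. \tag{4.5}$$
Since $e^A\ge e^{-R\Gamma-H}(1+R\Gamma+H+A)$, it suffices to show that
$$\tilde{\mathbb E}[1+R\Gamma+H+A;\ \nu<\kappa]\ge1-\varepsilon. \tag{4.6}$$

On $\{\nu\ge\kappa\}$ we have $X(\kappa)\ge-B_\kappa$. By (3.4), this gives $D(\kappa)\ge-(\Xi-k_0+vT_0)$ on that event. As $\tilde{\mathbb E}D(\nu\wedge\kappa)\le0$,
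$$\tilde{\mathbb E}[-D(\nu);\ \nu<\kappa]\ge-\tilde{\mathbb E}[\Xi-k_0+vT_0;\ \nu\ge\kappa].$$
Next, $\log\mathcal L\ge-k_1-e^{-k_1}/\mathcal L$ and $\tilde{\mathbb E}[1/\mathcal L]=1$. Therefore
$$\tilde{\mathbb E}[-\log\mathcal L;\ \nu<\kappa]\ge-H+\tilde{\mathbb E}[\log\mathcal L;\ \nu\ge\kappa]\ge-H-k_1\tilde{\mathbb Q}(\nu\ge\kappa)-\varepsilon/2 .$$
Add these bounds and (4.4). By the choice of $k_0$, the left side of (4.6) is at least
$$1-\varepsilon+R\Gamma-R\,\tilde{\mathbb E}[\Xi+\Gamma+H/R;\ \nu\ge\kappa].$$
By (4.3), this is at least $1-\varepsilon$. ∎

Condition (4.3) does not involve the strategy. Before using it, we show that Segerdahl's formula remains true for strategies designed for the infinite horizon.

**Theorem 4.4.** *Let $\pi_x$ be strategies with $\psi^{\pi_x}(x,w)\sim\psi(x,w)$ as $x\to\infty$. If $(vT-x)/(\sigma\sqrt T)\to y\in\mathbb R$, then $\psi^{\pi_x}(x,w,T)/\psi(x,w)\to\Phi(y)$.*

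**Proof.** Use the notation of the last proof with $\tilde{\mathbb Q}=\mathbb Q$. Then $\mathbb E^*A\ge-\varepsilon/2$. Letting $T\to\infty$ in (4.5) and using the hypothesis gives $\mathbb E^*e^A\le1+o(1)$. Thus $\mathbb E^*(e^A-1-A)\le\varepsilon$ for large $x$.

For each $r>0$ there is $K_r$ such that $|e^z-1|+|z|\le r+K_r(e^z-1-z)$ for all $z$. Hence
$$\mathbb E^*|e^A-1|+\mathbb E^*|A|\le\omega(\varepsilon),\qquad\text{where }\omega(0+)=0.$$
In particular, $X^*(\nu)=a-O-D(\nu)$ is bounded in $L^1(\mathbb Q)$ as $x\to\infty$. The law of large numbers gives $\nu/x\to1/(v\bar t)$ in probability. By (3.4) and Anscombe's theorem, $(vt_\nu-x)/(\sigma\sqrt{x/v})$ is asymptotically standard normal under $\mathbb Q$.

Now (4.5) shows that ruin by time $T$ has probability at least $(\Phi(y)-\omega(\varepsilon)-o(1))\psi(x,w)$. Apply the same computation on the event $\{t_\nu>T,\ \inf_{t\le t_\nu}X_t>0\}$, and use Proposition 3.4. It shows that ruin occurs, but not by time $T$, with probability at least
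$$\big(1-\Phi(y)-\omega(\varepsilon)-Ke^{-\delta/\varepsilon}-o(1)\big)\psi(x,w).$$
The two probabilities add up to $(1+o(1))\psi(x,w)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 5 The Finite Horizon When $\rho>0$

**Theorem 5.1.** *If $\rho>0$, then for every $w\ge0$,*
$$\lim_{x\to\infty}\ \sup_{T>0}\ \left|\frac{\psi(x,w,T)}{Ch(w)e^{-Rx}}-\Phi\Big(\frac{vT-x}{\sigma\sqrt T}\Big)^{1/\rho}\right|=0 .$$

**Proof.** Both terms are monotone in $T$, and $0\le\psi(x,w,T)\le\psi(x,w)$. By Theorem 4.1, it suffices to prove that $\psi(x,w,T)/\psi(x,w)\to\Phi(y)^{1/\rho}$ when $(vT-x)/(\sigma\sqrt T)\to y\in\mathbb R$.

Let $n=\lfloor T/\bar t\rfloor$, so that $\sigma_0\sqrt n\sim\sigma\sqrt T$. Put
$$Z_i=\frac1{\sigma_0\sqrt n}\sum_{j=2}^{i+1}\zeta_j,\qquad0\le i\le n.$$
For parameters $L\ge1$ and $y'\in\mathbb R$, define on $[0,1]\times\mathbb R$
$$f(t,z)=\mathbb E\Big[\big(1+e^{L(z+\sqrt{1-t}\,\mathcal N-y')}\big)^{-1}\Big],\qquad g=\log f .$$
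Each derivative of the logistic function is bounded by a constant times the function itself, and Gaussian averaging preserves such bounds. Since $f$ solves the backward heat equation,
$$g_t+\tfrac12(g_{zz}+g_z^2)=0,\qquad g<0,\qquad -L\le g_z<0,\qquad |\partial_t^j\partial_z^ig|\le K_{ij}L^{i+2j}\ \ (i+j\ge1). \tag{5.1}$$
Moreover, $f(0,0)\to\Phi(y')$ as $L\to\infty$. Below, derivatives of $g$ are evaluated at $(i/n,Z_i)$, which is $\mathscr H_{i+1}$-measurable. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Fix $L$ and an integer $k$, and take $y'=y+2\varepsilon$. Let $d=d^*\mathbf 1_{\{0\le q^*+d^*/k\le1\}}$ and
$$\rho'=\sigma_0^{-2}\,\mathbb E^*(\zeta_2+\Pi_2(d))^2.$$
Then $d\in\mathcal K$ and $\mathbb E^*\Pi_2(d)=0$. Also $\rho'\ge\rho$, and $\rho'\to\rho$ as $k\to\infty$. In cycle $i+2$, for $0\le i<n$, use the profile
$$q^*-\frac{g_z(i/n,Z_i)}{\rho'R\sigma_0\sqrt n}\,d . \tag{5.2}$$
Use $q^*$ in all other cycles. The coefficient of $d$ is positive and tends to zero uniformly, so (5.2) takes values in $[0,1]$ for large $n$.

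Consider the increment of $-RD(i+1)+g(i/n,Z_i)/\rho'$ from $i$ to $i+1$. It is bounded in absolute value by $K(1+B_{i+2})/\sqrt n$. By Taylor's formula, it equals
$$\frac{g_z}{\rho'}\,\frac{\zeta_{i+2}+\Pi_{i+2}(d)}{\sigma_0\sqrt n}+\frac1{\rho'n}\Big(g_t+\frac{g_{zz}\zeta_{i+2}^2}{2\sigma_0^2}\Big)+O\Big(\frac{(1+B_{i+2})^3}{n^{3/2}}\Big).$$
By (3.1) and (5.1), the conditional $\mathbb Q$-expectation of its exponential is
$$1+\frac{g_t+\frac12g_{zz}+\frac12g_z^2}{\rho'n}+O(n^{-3/2})=1+O(n^{-3/2}).$$
Multiplying over $i$, we obtain
$$\mathbb E^*\big[e^{-RD(n+1)}f(1,Z_n)^{1/\rho'}\big]=f(0,0)^{1/\rho'}+o(1). \tag{5.3}$$

For this strategy, $D(j)$ is a $\mathbb Q$-martingale. The process $D$ moves by at most $KB_j/\sqrt n$ during cycle $j$ and is constant after cycle $n+1$. By (3.1) and Doob's inequality, $\sup_te^{R|D_t|}$ is bounded in $L^2(\mathbb Q)$.

Let $\tau$ be as in Proposition 4.2. Since $x\sim vT$, the law of large numbers shows that the cycle containing $\tau$ has index $n+o_{\mathbb Q}(n)$. Kolmogorov's maximal inequality, (3.4) and the bound $\max_{j\le2n}B_j=O_{\mathbb Q}(\log n)$ then give
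$$D_\tau=D(n+1)+o_{\mathbb Q}(1),\qquad v\tau=x+\sigma_0\sqrt n\,Z_n+o_{\mathbb Q}(\sqrt n).$$
Thus $\mathbb Q(\tau\le T,\ Z_n>y+\varepsilon)\to0$. On $\{Z_n\le y+\varepsilon\}$ we have $f(1,Z_n)\ge(1+e^{-L\varepsilon})^{-1}$. Proposition 4.2 with $\alpha=1$, uniform integrability and (5.3) yield
$$\limsup\frac{\psi(x,w,T)}{\psi(x,w)}\le\big[(1+e^{-L\varepsilon})f(0,0)\big]^{1/\rho'}.$$
Let $L\to\infty$, then $\varepsilon\downarrow0$ and $k\to\infty$. The right side tends to $\Phi(y)^{1/\rho}$.

*Lower bound.* We tilt $\mathbb Q$ along a bounded approximation of $I(\varphi^*)$. For an integer $k$, let
$$\mathcal A_k=\{s\le k:\ \lambda^*(s)\le k,\ |m(s)|\notin(0,1/k)\},$$
$$\varphi_k(s,z)=\mathbf 1_{\mathcal A_k}(s)\Big[(q^*+d^*)(s)\Big(z\wedge k+\frac{\langle(z-k)^+,z\rangle_s}{\mu_1(s)}\Big)+\chi(s)\Big].$$
Then $I(\varphi_k)$ is bounded and $\langle\varphi_k,z\rangle_s=\mathbf 1_{\mathcal A_k}(s)\langle\varphi^*,z\rangle_s$. By the isometry, $I(\varphi_k)\to I(\varphi^*)$ in $L^2(\mathbb Q)$. By (3.5),
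$$\mathbb E^*I(\varphi^*)^2=-\mathbb E^*[I(\varphi^*)\zeta_2]=\rho\sigma_0^2>0.$$
So for large $k$ there is $\beta_k>0$ such that $N=\beta_kI(\varphi_k)$ satisfies
$$\mathbb E^*N=0,\qquad \mathbb E^*[N\zeta_2]=-\sigma_0,\qquad \mathbb E^*N^2=1/\rho'',$$
where $\rho''\to\rho$ as $k\to\infty$. Fix such a $k$.

The function $\bar N(s)=\mathbb E^*[N\mid T_2>s]=-\beta_k\int_0^s\lambda^*(r)\langle\varphi_k,1\rangle_r\,dr$ is bounded. For any profile $q$ and $\alpha\ge0$, Fubini's theorem gives
$$\mathbb E^*\big[(1+\alpha N)\Pi_2(q-q^*)\big]=\int_0^\infty\bar F^*\,(q-q^*)\Big[m(1+\alpha\bar N)-\alpha\beta_k\lambda^*\mathbf 1_{\mathcal A_k}\langle\varphi^*,z\rangle_s\Big]ds. \tag{5.4}$$
Where $m=0$, we have $q-q^*\in\mathcal K_s$, so the integrand is nonpositive by (3.5). Where $m\neq0$, the definition of $\mathcal A_k$ ensures that the bracket has the sign of $m$, provided $\alpha$ is smaller than a constant depending on $k$. The integrand is then nonpositive by (3.3). Hence (5.4) is nonpositive for all profiles and all sufficiently small $\alpha\ge0$.

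Now take $L=(\log n)^2$ and $y'=y-2\varepsilon$. Let $N_j$ be the copy of $N$ built from cycle $j$, and set
$$\mathcal L=\prod_{i=0}^{n-1}\Big(1-\frac{g_z(i/n,Z_i)}{\sqrt n}\,N_{i+2}\Big).$$
By what we have just shown, this defines a dual measure for large $n$. Under it, $Z_{i+1}-Z_i$ has conditional mean $g_z/n$ and conditional second moment $1/n+O(Ln^{-3/2})$.

Write $g_i=g(i/n,Z_i)$. Taylor's formula, (3.6) and (5.1) give the following identities, each up to an error $O(L^3n^{-3/2})$:
$$\tilde{\mathbb E}\Big[\log\Big(1-\frac{g_zN_{i+2}}{\sqrt n}\Big)\,\Big|\,\mathscr H_{i+1}\Big]=\frac{g_z^2}{2\rho''n},$$
$$\tilde{\mathbb E}[g_{i+1}-g_i\mid\mathscr H_{i+1}]=\frac{g_z^2}{2n},\qquad \tilde{\mathbb E}[e^{g_i-g_{i+1}}\mid\mathscr H_{i+1}]=1 .$$
The first two, together with $g<0$, imply
$$\tilde{\mathbb E}\log\mathcal L\le-\frac{g(0,0)}{\rho''}+o(1)\le H:=-\frac{\log\Phi(y')}{\rho''}+\varepsilon$$
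for large $n$. The third implies $\tilde{\mathbb E}e^{L(Z_n-y')}\le\tilde{\mathbb E}e^{-g_n}\le K$. Consequently,
$$\tilde{\mathbb E}(Z_n-y'-\varepsilon)^+\le Ke^{-L\varepsilon}=o(n^{-1/2}). \tag{5.5}$$

It remains to check (4.3) with $\Gamma=\varepsilon$. Since $y>y'+\varepsilon$, for large $T$ we have
$$\Xi+\varepsilon+H/R\le\sigma_0\sqrt n\,(Z_n-y'-\varepsilon)+|\mathcal R|\mathbf 1_{\{|\mathcal R|>T^{2/5}\}}.$$
We have $\mathbb E^*\mathcal L^2\le e^{KL^2}$. By Proposition 3.6 and the Cauchy–Schwarz inequality, the last term above has $\tilde{\mathbb Q}$-expectation $o(1)$. With (5.5), this gives $\tilde{\mathbb E}(\Xi+\varepsilon+H/R)^+\to0$. Proposition 4.3 now yields
$$\liminf\frac{\psi(x,w,T)}{\psi(x,w)}\ge(1-\varepsilon)e^{-(R+1)\varepsilon}\,\Phi(y-2\varepsilon)^{1/\rho''}.$$
Letting $\varepsilon\downarrow0$ and $k\to\infty$ completes the proof. ∎

## 6 The Finite Horizon When $\rho=0$

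In this section $v=c$ and $\zeta_j=\Pi_j(q^*)$, by Proposition 3.2. Let $\Psi(z)=\mathbb E(\mathcal N-z)^+$, so that $\Psi(-z)=\Psi(z)+z$. For $y>0$, the function $\gamma\mapsto\gamma-\Psi(y-\gamma)$ increases strictly on $[0,\infty)$ from $-\Psi(y)$ to $y$. Let $\gamma(y)$ be its zero. Thus
$$\gamma=\Psi(y-\gamma),\qquad\text{equivalently}\qquad y=\Psi(\gamma-y). \tag{6.1}$$
The function $\gamma$ is continuous and decreasing. Since $\Psi(z)\sim\Phi'(z)/z^2$ as $z\to\infty$, (6.1) gives
$$\gamma(y)\sim\sqrt{2\log(1/y)}\quad(y\downarrow0),\qquad \gamma(y)\sim\Psi(y)\quad(y\to\infty). \tag{6.2}$$

**Theorem 6.1.** *Suppose that $\rho=0$, and fix $w\ge0$. As $x\to\infty$ and $cT-x\to\infty$,*
$$-\log\frac{\psi(x,w,T)}{Ch(w)e^{-Rx}}=(1+o(1))\,R\sigma\sqrt T\,\gamma\Big(\frac{cT-x}{\sigma\sqrt T}\Big)+o(1). \tag{6.3}$$
*In particular:*

1. *If $cT-x=T^\beta$ with $0<\beta<1/2$, the left side of (6.3) is asymptotic to $R\sigma\sqrt{(1-2\beta)T\log T}$.*
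2. *If $(cT-x)/(\sigma\sqrt T)\to y\in(0,\infty)$, it is asymptotic to $R\sigma\gamma(y)\sqrt T$.*
3. *Define $y_x$ by $R\sigma\sqrt{x/c}\,\Psi(y_x)=1$, so that $y_x\sim\sqrt{\log x}$. Then for every $z\in\mathbb R$,*
$$\frac{\psi\big(x,\,w,\ x/c+\sigma\sqrt{x/c^3}\,(y_x+z/y_x)\big)}{\psi(x,w)}\longrightarrow\exp(-e^{-z}).$$

The upper bound requires an estimate of the hedging error in one cycle. Recall that $\ell=(\log T)^8$. For large $T$, put $\sigma_\ell^2=\sigma^2-\ell^{-1/4}$ and
$$f_r(\xi)=\xi-\ell\,\mathbb E\log\Big(1+\exp\frac{\xi+\sqrt r\,\mathcal N-\ell^2}{\ell}\Big),\qquad r\ge0 .$$
This is $\xi$ minus the price of a smoothed call option with strike $\ell^2$. It is an increasing concave bijection from $\mathbb R$ onto $(-\infty,\ell^2)$, and $\partial_rf_r=f_r''/2$. Moreover,
$$0<f_r'<1,\qquad 0<-f_r''\le f_r'/\ell,\qquad |f_r'''|\le|f_r''|/\ell,\qquad |f_r''''|\le|f_r''|/\ell^2 . \tag{6.4}$$
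For $r=0$ these follow by differentiating the logistic function $f_0'$, and Gaussian averaging preserves them. In particular, $\log f_r'(\xi)$ and $\log|f_r''(\xi)|$ are $(1/\ell)$-Lipschitz in each of $\xi$ and $r$.

For $t\ge0$ and $z\in\mathbb R$, let $r'=(r-\sigma_\ell^2t)^+$. Define the hedging error $\mathsf e=\mathsf e(r,\xi;t,z)$ by
$$f_{r'}(\xi+z+\mathsf e)=f_r(\xi)+f_r'(\xi)z,$$
with $\mathsf e=+\infty$ if the right side is at least $\ell^2$.

**Proposition 6.2.** *For all sufficiently large $\ell$ and all $r,\xi,t,z$,*
$$\mathsf e(r,\xi;t,z)\ge-\sigma^2t/\ell,\qquad \mathbb E^*\exp\big\{-\sqrt\ell\,\mathsf e(r,\xi;T_2,\zeta_2)\big\}\le1 .$$

**Proof.** By (6.4), $f_r(\xi+r/(2\ell))$ is nondecreasing in $r$. Together with concavity, this gives
$$f_{r'}\Big(\xi+z-\frac{r-r'}{2\ell}\Big)\le f_r(\xi+z)\le f_r(\xi)+f_r'(\xi)z,$$
which proves the first claim.

Put $\beta=-f_r''(\xi)/f_r'(\xi)\in(0,1/\ell]$ and $\omega=(|z|+\sigma^2t)/\ell$. If $\mathsf e<\infty$, concavity and the Lipschitz bounds give
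$$\begin{aligned}f_{r'}'(\xi+z)\,\mathsf e&\ge\big[f_r(\xi)+f_r'(\xi)z-f_r(\xi+z)\big]+\big[f_r(\xi+z)-f_{r'}(\xi+z)\big]\\&\ge\tfrac12|f_r''(\xi)|\,\big(e^{-\omega}z^2-e^{\omega}\sigma_\ell^2t\big).\end{aligned}$$
The ratio $f'_{r'}(\xi+z)/f_r'(\xi)$ lies in $[e^{-\omega},e^\omega]$. Hence in all cases
$$\mathsf e\ge\mathsf e_1:=\tfrac12\beta\big(e^{-2\omega}z^2-e^{2\omega}\sigma_\ell^2t\big).$$

Let $\mathsf e_2=\max(\mathsf e_1,-\sigma^2t/\ell)$. Then $\mathsf e\ge\mathsf e_2\ge\mathsf e_1$ and $|\mathsf e_2|\le|\mathsf e_1|$. Taylor's formula applied to $\exp(-\sqrt\ell\,\mathsf e_2)$ gives
$$\exp(-\sqrt\ell\,\mathsf e)\le1-\sqrt\ell\,\mathsf e_1+\tfrac12\ell\,\mathsf e_1^2\exp(\sigma^2t/\sqrt\ell).$$
Take $(t,z)=(T_2,\zeta_2)$, and recall that $\mathbb E^*\zeta_2^2=\sigma^2\bar t$. By (3.1),
$$\mathbb E^*\mathsf e_1\ge\tfrac12\beta\big(\bar t\ell^{-1/4}-K/\ell\big),$$
and the quadratic term has expectation at most $K\ell\beta^2\le K\beta$. The expectation in the statement is therefore at most $1-\beta(\bar t\ell^{1/4}/2-K)$, which is at most $1$ for large $\ell$. ∎

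**Proof of Theorem 6.1.** Write
$$\Delta=cT-x,\qquad y=\frac\Delta{\sigma\sqrt T},\qquad \gamma=\gamma(y),\qquad \Gamma=\sigma\sqrt T\,\gamma .$$
If $y\ge2\sqrt{\log T}$, then $\Gamma\to0$, and (6.3) says that $\psi(x,w,T)\sim\psi(x,w)$. By monotonicity in $T$, this follows from the case $y=2\sqrt{\log T}$. So we may assume $y\le2\sqrt{\log T}$, which gives $x\sim cT$. Passing to subsequences, we may also assume $y\to y_0\in[0,\infty]$.

*Lower bound.* Fix $\varepsilon\in(0,1)$. We apply Proposition 4.3 with $\tilde{\mathbb Q}=\mathbb Q$, $H=0$ and $\Gamma'=(1+\varepsilon)\Gamma$. Here $\Xi=Z-\Delta$, where $Z=S_n+\mathcal R+k_0$ in the notation of Proposition 3.6. We must show that eventually
$$\mathbb E^*(Z-\Delta+\Gamma')^+\le\Gamma'. \tag{6.5}$$

Cramér's theorem for centred i.i.d. variables with exponential moments [15, Chapter VIII] gives $\mathbb Q(\pm S_n>z\sigma_0\sqrt n)\sim1-\Phi(z)$, uniformly for $0\le z\le n^{1/7}$. Integrate this estimate, using the exponential Chebyshev inequality for $z>n^{1/7}$. By Proposition 3.6, replacing $S_n$ by $Z$ amounts to a shift of $z$ by $O(T^{-1/10})$ and an error smaller than every power of $T$. Hence
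$$\mathbb E^*\big(\pm Z-z\sigma\sqrt T\big)^+\sim\sigma\sqrt T\,\Psi(z)\qquad\text{uniformly for }|z|\le3\sqrt{\log T}. \tag{6.6}$$

*Case 1: $y_0>0$.* Put $z=y-(1+\varepsilon)\gamma$, which is bounded below. By (6.1) and convexity,
$$\Psi(z)\le\gamma+\varepsilon\gamma(1-\Phi(z)).$$
Since $\Phi(z)$ is bounded away from $0$, (6.6) gives (6.5).

*Case 2: $y_0=0$.* Now $\gamma\to\infty$, and $\gamma\le(1+o(1))\sqrt{\log T}$ by (6.2). We have
$$\mathbb E^*(Z-\Delta+\Gamma')^+-\Gamma'=\mathbb E^*Z-\Delta+\mathbb E^*\big(-Z-(\Gamma'-\Delta)\big)^+ .$$
By (6.6) and (6.1), the last term is asymptotic to
$$\sigma\sqrt T\,\Psi(\gamma-y+\varepsilon\gamma)=o\big(\sigma\sqrt T\,\Psi(\gamma-y)\big)=o(\Delta).$$
Since $\mathbb E^*Z$ is bounded and $\Delta\to\infty$, (6.5) follows.

In both cases, eventually
$$\psi(x,w,T)\ge(1-\varepsilon)Ch(w)e^{-Rx-(1+\varepsilon)R\Gamma}. \tag{6.7}$$

*Upper bound.* Let
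$$Y_t=X_t-c(T-t),\qquad Y_t^*=X_t^*-c(T-t),\qquad r(t)=\sigma_\ell^2(T-t)^+.$$
Define $\xi_t=f_{r(t)}^{-1}(Y_t)$, with $\xi_t=+\infty$ if $Y_t\ge\ell^2$. In cycle $j+1$, use the profile
$$f'_{r(t_j)}(\xi_{t_j})\,q^*, \tag{6.8}$$
where $f_r'(+\infty)=0$. By (6.4), it takes values in $[0,1]$.

Put $\mathcal E_t=\xi_t-\xi_0-(Y_t^*-Y_0)$. During cycle $j+1$, the increments of $Y$ are those of $Y^*$ multiplied by $f'_{r(t_j)}(\xi_{t_j})$. So if $\xi_{t_j}<\infty$,
$$\mathcal E_t-\mathcal E_{t_j}=\mathsf e\big(r(t_j),\xi_{t_j};\ t-t_j,\ Y_t^*-Y_{t_j}^*\big),\qquad t_j\le t\le t_{j+1}.$$
At $t=t_{j+1}$, the last two arguments are $T_{j+1}$ and $\zeta_{j+1}$. If $\xi_{t_j}=\infty$, then $Y$ is constant from $t_j$ on and $\mathcal E$ stays infinite.

On $\{\mathcal E_{t_1}<\infty\}$, let $A=\sup_{j\ge1}(\mathcal E_{t_1}-\mathcal E_{t_j})$, and let $A=0$ otherwise. By Proposition 6.2, $\exp\{\sqrt\ell(\mathcal E_{t_1}-\mathcal E_{t_j})\}$, $j\ge1$, is a nonnegative supermartingale on that event. Hence $\mathbb Q(A>a)\le e^{-a\sqrt\ell}$ for $a\ge0$.

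The first cycle and an incomplete last cycle are covered by the pathwise bound of Proposition 6.2. Therefore
$$\sup_{t\le T}(-\mathcal E_t)\le\bar{\mathcal E}:=A+\frac{2\sigma^2}\ell\max_{j:\,t_{j-1}\le T}T_j .$$
By (3.1) and Wald's identity, $\mathbb E^*\exp\{\delta b\max_jT_j\}\le KT$ for this maximum. Jensen's inequality then gives $\mathbb E^*\exp\{8R\sigma^2\max_jT_j/\ell\}\le(KT)^{K/\ell}\to1$. Also $\mathbb E^*e^{4RA}\to1$. By the Cauchy–Schwarz inequality,
$$\mathbb E^*e^{2R\bar{\mathcal E}}\to1. \tag{6.9}$$

We next show that the option is almost worthless at $\tau=\inf\{t:X_t<\ell\}$. From $\log(1+a)\le a$ we get
$$\xi-f_r(\xi)\le\ell\exp\Big\{\frac{\xi-\ell^2}\ell+\frac r{2\ell^2}\Big\}.$$
On $\{\tau\le T\}$ we have $Y_\tau\le\ell-c(T-\tau)$. For $r=r(\tau)$, $\xi\le Y_\tau+1$ and large $\ell$, the right side is thus at most $\varepsilon_\ell:=\ell e^{2-\ell}<1$. Taking $\xi=Y_\tau+\varepsilon_\ell$ shows that $\xi_\tau\le Y_\tau+\varepsilon_\ell$.

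Put $\Gamma''=\xi_0-Y_0$. On $\{\tau\le T\}$,
$$-D_\tau=Y_\tau^*-Y_\tau=-\Gamma''+(\xi_\tau-Y_\tau)-\mathcal E_\tau\le-\Gamma''+\varepsilon_\ell+\bar{\mathcal E}.$$
By (6.9) and Proposition 4.2 with $\alpha=e^{-R\Gamma''}$,
$$\psi(x,w,T)\le(1+o(1))\,\psi(x,w)\,e^{-R\Gamma''}. \tag{6.10}$$

It remains to compare $\Gamma''$ with $\Gamma$. Since $Y_0=-\Delta$ and $\log(1+e^a)\ge a^+$,
$$\Gamma''=\xi_0-f_{r(0)}(\xi_0)\ge\mathbb E\big(\Gamma''-\Delta-\ell^2+\sigma_\ell\sqrt T\,\mathcal N\big)^+ .$$
By the monotonicity used to define $\gamma$, this gives $\Gamma''\ge\sigma_\ell\sqrt T\,\gamma(y'')$, where
$$y''=\frac{\Delta+\ell^2}{\sigma_\ell\sqrt T}=y\big(1+O((\log T)^{-2})\big)+O(\ell^2/\sqrt T).$$
We check that $\gamma(y'')\sim\gamma(y)$.

- If $0<y_0<\infty$, this follows from continuity.
- If $y_0=\infty$, then $y(y''-y)\to0$, and (6.2) applies.
- If $y_0=0$, then either $\Delta\ge\ell^2$ and $y\le y''\le3y$, or $1\le\Delta<\ell^2$ and both $\log(1/y)$ and $\log(1/y'')$ are asymptotic to $\frac12\log T$. Again (6.2) applies.

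Thus $\Gamma''\ge(1-o(1))\Gamma$. Together with (6.7), (6.10) and Theorem 4.1, this proves (6.3).

Statements (1) and (2) follow from (6.2) and (6.3). In (3) we have $T\sim x/c$ and $y=y_x+z/y_x+o(1/y_x)$. Hence $R\Gamma\sim\Psi(y)/\Psi(y_x)\to e^{-z}$, which completes the proof. ∎

## 7 Concluding Remark

The quantities $R,h,q^*,v,\sigma,\rho$ are all computed from the scalar equation (2.1). The full HJB equation affects our formulas only through the constant $C$, which we have not made explicit and which cancels in $\psi(x,w,T)/\psi(x,w)$. The proofs also show how to use the deadline while the surplus is large. When $\rho>0$, the correction (5.2), of order $T^{-1/2}$, approaches the optimal limit as closely as desired. When $\rho=0$, the rule (6.8) scales the whole profile $q^*$ by one minus the delta of a call option. We have not treated heavy-tailed claims. For $\rho>0$ and $(vT-x)/\sqrt T\to-\infty$, Theorem 5.1 shows that the ratio tends to zero but does not give its rate.
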